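\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\eps}{\mathrm{eps}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Doubly robust estimation with predictive covariates:\\ an ordering of exact risks, and the sharp price of unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates that predict the outcome but not the treatment can make estimates of the average treatment effect more precise. Luo, Shi, Li, Wang and Geng showed that such covariates do not increase the asymptotic variance of an improved doubly robust estimator when the propensity score model is correct. We replace this comparison of limits by a comparison of exact risks. Beyond a sample size that depends only on a regularity constant, our estimator has strictly smaller mean squared error than the estimator that ignores the predictive covariates, simultaneously at all regular laws for which the propensity score model is correct or the outcome models are correct. In the first case it also attains the semiparametric efficiency bound. With a known propensity score, no unbiased estimator can dominate an augmented weighting estimator with a fixed outcome fit, and we find the exact exponential price of unbiasedness. If the worst-case increase in variance is held below $\exp(-n\theta)$, then the whole efficiency gain is attainable at every law whose Kullback--Leibler divergence from the laws with nothing to gain exceeds $\theta$, and no gain is attainable where that divergence is below $\theta$.
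\end{abstract}

\section{Introduction}

An observational study usually records more than the confounders $X$. Some further covariates $W$ predict the outcome and, given $X$, are unrelated to the treatment. They are not needed to identify the average treatment effect (ATE), so the only reason to use them is precision. The analyst does not know in advance whether they are strong predictors or noise. It is therefore desirable to have an estimator that profits from $W$ in the first case and loses nothing in the second.

For asymptotic variances this problem is well understood. Predictive covariates lower the efficiency bound \citep{hahn2004,rs2020} and the variance of weighting estimators \citep{ld2004}. The doubly robust (DR) estimator of \citet{rrz1994} can be modified to have the smallest asymptotic variance in its class under a correct propensity score \citep{tan2006,rvdl2008,cao2009,rlsr2012}, and \citet{lyu2023} reduce its variance under an incorrect one. \citet{luo2024} construct improved DR estimators of the ATE from $X$ and from $(X,W)$. The central inequality of their Theorem 4 is
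\begin{equation}\label{eq:source}
\Sigma_W^{\eps}\le \Sigma_X^{\eps},
\end{equation}
where the two sides are the asymptotic variances of these estimators with an estimated propensity score. It requires a correct propensity score model, and an outcome model for $(X,W)$ that is correct or contains the model for $X$. Guarantees of the same type for randomized experiments are given by \citet{lin2013}, \citet{cf2024} and \citet{irish2026}.

These results compare limits. When $W$ is weakly predictive, the two limits nearly coincide, and the comparison at sample size $n$ is decided by terms that the limits omit. Adjustment can then do harm \citep{freedman2008}, and \citet{mani2025} quantify a similar loss for prediction-powered inference. Nonasymptotic risk bounds such as those of \citet{mou2022} contain a positive term for estimating the regression, so they do not order the two risks either. It is thus not clear whether \eqref{eq:source} has a counterpart for exact risks that holds at all laws at once, or how small the worst-case harm of an efficient estimator can be.

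We answer both questions. Our first pair of results concerns a known propensity score and unbiased estimators. Let $I(P)$ be the Kullback--Leibler divergence from the law $P$ to the set of laws at which a given baseline estimator is already efficient. For each $\theta>0$ we construct one estimator whose variance never exceeds that of the baseline by more than $e^{-n\theta}/n$ and which is efficient whenever $I(P)>\theta$ (Theorem~\ref{thm:fixed}). No unbiased estimator with this guarantee gains anything when $I(P)<\theta$ (Theorem~\ref{thm:converse}). Our second pair of results concerns an estimated propensity score. Given the estimator $\hat\tau_X$ of \citet{luo2024}, we construct $\hat\tau$ with
\[
\E_P(\hat\tau-\tau)^2<\E_P(\hat\tau_X-\tau)^2
\]
for all $n\ge n_0$ and all regular laws at which the propensity score model is correct or both outcome models are correct (Theorem~\ref{thm:main}). Here $n_0$ depends only on a regularity constant, and the outcome models need not be nested. Under a correct propensity score, the asymptotic variance of $\hat\tau$ is the efficiency bound, which is at most $\Sigma_W^\eps$ (Theorem~\ref{thm:asym}). Attaining that bound is by itself not new \citep{dml2018}. The contribution is to attain it subject to the ordering of exact risks.

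Several ingredients are borrowed. Unbiased adjustment by out-of-sample prediction appears in \citet{am2013} and \citet{wu2018}. Leaving a baseline only after an improvement has been certified is the idea of \citet{thomas2015}. Trade-offs between a tiny loss against one baseline and regret against a class are known in sequential prediction \citep{evendar2008,kp2011}, and \citet{vanparys2021} study decisions under an exponential constraint on failure. The dual formula for $I(P)$ follows \citet{ht2010} and \citet{lrr2025}. The small shift used in Section~\ref{sec:est} comes from the theory of second-order admissibility \citep{gs1981}.

Section~\ref{sec:setup} gives the notation and assumptions. Sections~\ref{sec:fixed} and~\ref{sec:est} treat the fixed and the estimated propensity score, each with a construction followed by a comparative analysis. Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

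\section{Set up}\label{sec:setup}

\subsection{Notation and assumptions}

We observe $n$ independent copies of $O=(V,Z,Y)$ with law $P$. The covariate vector $V=(X,W)$ has any dimension and any distribution, $Z$ is a binary treatment, and $Y=ZY_1+(1-Z)Y_0$. The target is $\tau=\E(Y_1-Y_0)$. We write $e(X)=\pr(Z=1\mid X)$ and $Q(V,z)=\E(Y\mid V,Z=z)$, and $\Pn_n$ denotes the average over $n$ observations.

\begin{assumption}\label{as:basic}
(i) $Z\indep(W,Y_0,Y_1)\mid X$. (ii) $\eta\le e(X)\le1-\eta$ for some $\eta>0$. (iii) $0\le Y\le1$.
\end{assumption}

As in \citet{luo2024}, a partly missing covariate can enter $W$ after imputation, or together with its missingness indicator, provided that (i) holds for the resulting vector.

\subsection{Adjusting for predictive covariates}

Let $H=(Z-e)/\{e(1-e)\}$. With the true propensity score and an outcome fit $q(V,z)$, the augmented weighting estimator can be written as
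\begin{equation}\label{eq:aipw}
T_m=\Pn_n\psi,\qquad \psi=H\{Y-m(V)\},\qquad m=(1-e)q(\cdot,1)+e\,q(\cdot,0).
\end{equation}
Define $m_P=(1-e)Q(\cdot,1)+eQ(\cdot,0)$ and $\varphi_\eff=H(Y-m_P)-\tau$. The efficiency bound is $\Sigma_\eff=\E\varphi_\eff^2$ \citep{hahn1998}. Direct calculation gives
\begin{equation}\label{eq:xi}
\E(H\mid V)=0,\qquad \E\{H^2(Y-m)\mid V\}=\frac{m_P-m}{e(1-e)}.
\end{equation}
Hence $\varphi_\eff$ is uncorrelated with every square-integrable variable of the form $(Z-e)g(V)$. Under a correct propensity score, all the estimators compared by \citet{luo2024} have influence functions $\varphi_\eff+(Z-e)g(V)$, so their asymptotic variances are at least $\Sigma_\eff$.

\subsection{Working model conditions}\label{sec:working}

The conditions in this subsection are used only in Section~\ref{sec:est}. Let $e(X;\alpha)$, $Q_X(X,Z;\beta)$ and $Q_W(V,Z;\delta)$ be working models for $e(X)$, $\E(Y\mid X,Z)$ and $Q(V,Z)$. Let $\hat\tau_X$ and $\hat\tau_W$ be DR estimators based on $Q_X$ and $Q_W$, each defined by finitely many estimating equations. We stack all the unknowns into $\vartheta$ and the equations into a function $M(O;\vartheta)$ of the same dimension. The estimate $\hat\vartheta$ minimizes $|\Pn_nM(O;\vartheta)|$ over a compact convex set $\Theta$, and $\hat\alpha$, $\hat\tau_X$ and $\hat\tau_W$ are among its coordinates. A dot denotes differentiation in the parameter.

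\begin{assumption}\label{as:smooth}
The dimension and norm of $\vartheta\in\Theta$ are at most $K$. The function $M$ and the three working models, together with their first two derivatives in $\vartheta$, are bounded by $K$.
\end{assumption}

Suppose that $\E_PM(O;\vartheta_P)=0$. Let $\varphi_\alpha,\varphi_X,\varphi_W$ be the coordinates of
\[
\varphi=-\{\E_P\dot M(O;\vartheta_P)\}^{-1}M(O;\vartheta_P)
\]
that correspond to $\hat\alpha,\hat\tau_X,\hat\tau_W$, and put $\Lambda_X=\E\varphi_X^2$ and $\Lambda_W=\E\varphi_W^2$. We call $P$ \emph{$K$-regular} if $\vartheta_P$ is at distance at least $1/K$ from the boundary of $\Theta$, $\Lambda_X\ge1/K$, and
\[
|\E_PM(O;\vartheta)|\ge|\vartheta-\vartheta_P|/K\qquad(\vartheta\in\Theta).
\]
A law with a unique interior root, a nonsingular Jacobian and $\Lambda_X>0$ is $K$-regular for some $K$.

\begin{assumption}\label{as:dr}
The following hold at $K$-regular laws.
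\begin{itemize}
\item[(i)] The coordinate of $\vartheta_P$ estimated by $\hat\tau_X$ equals $\tau$ if the propensity score model or $Q_X$ is correct. The same holds for $\hat\tau_W$ and $Q_W$.
\item[(ii)] If the propensity score model is correct, then $e=e(\cdot\,;\alpha_P)$ and $\varphi_X=\varphi_\eff+(Z-e)g^*(V)$ with $\E\{g^*\dot e(X;\alpha_P)\}=0$. Moreover, $\varphi_W-\varphi_\eff$ and the coordinates of $\varphi_\alpha$ have the form $(Z-e)g(V)$. If $Q_W$ is also correct, then $\varphi_W=\varphi_\eff$.
\end{itemize}
\end{assumption}

Assumption~\ref{as:dr} lists the familiar properties of DR estimators with a maximum likelihood propensity score. The condition on $g^*$ says that $\varphi_X$ is uncorrelated with the score for $\alpha$. For the improved estimators these properties are contained in Lemma 2, Theorem 3 and the accompanying remarks of \citet{luo2024}. For those estimators, $\Lambda_X=\Sigma_X^\eps$ and $\Lambda_W=\Sigma_W^\eps$ under a correct propensity score. The usual DR estimators with least squares outcome fits also qualify. We assume no relation between $Q_X$ and $Q_W$.

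\section{Unbiased estimators with fully fixed propensity score}\label{sec:fixed}

\subsection{General strategies}

In this section $e$ is known, and $\mathcal P_e$ is the set of all laws with $\pr(Z=1\mid V)=e(X)$ and $0\le Y\le1$. The baseline is $T_m$ in \eqref{eq:aipw} for a fixed function $m$ with values in $[\eta,1-\eta]$, for instance one that depends on $X$ only. Any bounded fit meets this condition after the nominal range of $Y$ is enlarged and rescaled. Constants $c$, $C$ and $n_0$ depend only on $\eta$.

Write $\|g\|^2=\E[g^2/\{e(1-e)\}]$ and $\xi=H\psi$. By \eqref{eq:xi},
\[
n\,\var_P(T_m)=\Sigma_\eff+G(P),\qquad G(P)=\|m_P-m\|^2 ,
\]
so $G(P)$ is the available gain. Define
\[
\mathcal N=\{P'\in\mathcal P_e:G(P')=0\},\qquad I(P)=\inf_{P'\in\mathcal N}\mathrm{KL}(P\,\|\,P').
\]
The next lemma expresses $I(P)$ through expectations that can be estimated.

\begin{lemma}\label{lem:dual}
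There are functions $L_k=1+\lambda_k(V)\xi+j_k(V)H$, $k\ge1$, depending only on $e$ and $m$, such that $|\lambda_k|\le C$, $1/k\le L_k\le C$, and
\[
cG(P)\le I(P)=\sup_k\E_P\log L_k\le C\qquad(P\in\mathcal P_e).
\]
\end{lemma}

Since $\E_PL_k-1=\mathrm{cov}_P(\psi,H\lambda_k)$, a large sample average of $\log L_k$ certifies that a small step from $m$ in the direction $\lambda_k$ reduces the variance. It does not certify the full step to an estimate of $m_P$. We therefore use two thresholds. The small step is taken above the lower one and the full step above the higher one. We show that the gain from the small step pays for the mistakes of the full step, even at laws where both steps are exponentially rare.

Fix $\theta>0$. Put $\kappa=1/\log n$, $J=\lceil\log n\rceil$ and $r(x)=[\min\{\max(x,0),1\}]^2$. Let $g_1,g_2,\ldots$ enumerate the simple functions of $V$ with rational values in $[-1,1]$ over a countable algebra that generates the Borel sets. From a sample of size $n-1$, compute for $k\le J$
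\begin{gather*}
s_k=\Pn_{n-1}\log L_k-\theta-2\kappa,\qquad s=\max_{k\le J}s_k,\\
\omega_k=r(s_k/\kappa),\qquad \omega=r(s/\kappa-2),\qquad \hat g^{(1)}=\kappa^3\sum_{k\le J}\omega_k\lambda_k .
\end{gather*}
Let $\hat g^{(2)}$ be the weighted average of the $2J$ functions $g_k$ and $\kappa^3\lambda_k$, $k\le J$, in which $g$ has weight proportional to $\exp\{-\kappa^{-5}\Pn_{n-1}(\psi-Hg)^2\}$. Set $\hat g=(1-\omega)\hat g^{(1)}+\omega\hat g^{(2)}$. With $\hat g_{-i}$ computed from all observations except the $i$th, the estimator is
\begin{equation}\label{eq:loo}
\hat\tau_\theta=\frac1n\sum_{i=1}^nH_i\{Y_i-m(V_i)-\hat g_{-i}(V_i)\}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{as:basic}, $\hat\tau_\theta$ is unbiased on $\mathcal P_e$ and has the following properties.
\begin{itemize}
\item[(i)] For all $n\ge n_0$ and all $\theta>0$,
\begin{equation}\label{eq:harm}
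\sup_{P\in\mathcal P_e}n\{\var_P(\hat\tau_\theta)-\var_P(T_m)\}\le e^{-n\theta}.
\end{equation}
\item[(ii)] Let $\theta=\theta_n$. If $I(P)>\limsup_n\theta_n$, then $n\,\var_P(\hat\tau_\theta)\to\Sigma_\eff$ and $\sqrt n(\hat\tau_\theta-\tau)\stackrel{d}{\to}N(0,\Sigma_\eff)$.
\end{itemize}
\end{theorem}

Taking $\theta_n\to0$ arbitrarily slowly gives the full gain at every law with $G(P)>0$, while the worst-case harm decays at any prescribed subexponential rate. Neither $n_0$ nor \eqref{eq:harm} involves the dimension or the distribution of $W$.

\subsection{Comparative analysis when the propensity score is known}

The condition $I(P)>\theta$ cannot be relaxed by any other unbiased construction.

\begin{theorem}\label{thm:converse}
Let $\tilde\tau$ be any estimator from $n$ observations that is unbiased on $\mathcal P_e$ and satisfies \eqref{eq:harm}. If $P\in\mathcal P_e$ and $I=I(P)<\theta$, then for every $u>0$,
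\[
\pr_P(\sqrt n\,|\tilde\tau-T_m|>u)\le\frac{CI}{n(\theta-I)^2}+\frac{e^{-n(\theta-I)/2}}{u^2}.
\]
If \eqref{eq:harm} holds with zero on the right, then $\tilde\tau=T_m$ almost surely under every $P\in\mathcal P_e$.
\end{theorem}

For fixed $\theta$, Theorems~\ref{thm:fixed} and~\ref{thm:converse} determine the smallest limit of $n\,\var_P$ among unbiased estimators that obey \eqref{eq:harm}. It equals
\[
\Sigma_\eff\quad\text{if }I(P)>\theta,\qquad\qquad \Sigma_\eff+G(P)\quad\text{if }I(P)<\theta,
\]
and $\hat\tau_\theta$ attains it in both regions. Off the boundary there is no range of partial gains.

\begin{example}
Let $e=m=1/2$ with no confounders. Under $P$, let $W$ be uniform on $\{-1,1\}$, and let $Y$ be binary with $Q(W,z)=(1+bW)/2$ for some $0<b<1$. Then $n\,\var_P(T_m)=1$ and $\Sigma_\eff=1-b^2$. The law with $b=0$ is in $\mathcal N$, and the likelihood ratio of $P$ to it is $1+bW\xi/2$. This ratio has mean one throughout $\mathcal N$, so by Jensen's inequality that law is a closest point of $\mathcal N$, and
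\[
I(P)=\tfrac12\{(1+b)\log(1+b)+(1-b)\log(1-b)\}.
\]
For $b=1/2$ this is about $0.131$. The full variance reduction of $25\%$ is compatible with worst-case harm $e^{-0.13n}$, whereas harm $e^{-0.14n}$ permits no reduction in the limit.
\end{example}

\section{DR estimators with estimated propensity score}\label{sec:est}

\subsection{General strategies}

We now take $\hat\tau_X$ as the baseline, with all its nuisance parameters estimated. It is generally biased, so we compare mean squared errors. Constants $C$ and $n_0$ in this section depend only on $K$ and $\eta$.

Let $\mathcal G_n$ be any finite set of functions of $V$ that contains the constant $1$ and is bounded by $B=(\log n)^{1/8}$. Put
\[
\rho=\{n^{-1}(\log|\mathcal G_n|+\log^3n)\log n\}^{1/2},\qquad \varepsilon=(n^{-1}\log n)^{1/2}.
\]
A \emph{candidate} $c$ is either a number $t\in\{1/n,2/n,\ldots,1\}$ or a function $g\in\mathcal G_n$. Each candidate has a correction $\hat C_c$ and a linearization $U_c$:
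\begin{align*}
\hat C_t&=t(\hat\tau_X-\hat\tau_W),& U_t&=t(\varphi_X-\varphi_W),\\
\hat C_g&=\Pn[\{Z-e(X;\hat\alpha)\}g],& U_g&=\{Z-e(X;\alpha_P)\}g-\E\{g\,\dot e(X;\alpha_P)\}^\T\varphi_\alpha .
\end{align*}
Here the average $\Pn$ and all estimates are computed on one and the same subsample. The null candidate, $c=0$, has $\hat C_0=U_0=0$. The gain of a candidate is
\[
\Gamma(c)=\E\varphi_X^2-\E(\varphi_X-U_c)^2 .
\]
Its estimate $\hat\Gamma(c)$ replaces $\vartheta_P$ by $\hat\vartheta$ and all expectations by subsample averages. We set it to zero if the empirical Jacobian is singular.

Whether a correction is centred at zero depends on which models are correct. Define the discrepancy of $Q_W$ by
\[
d_W(P)=\min_{\vartheta\in\Theta}\ \max_{g\in\mathcal G_n,\,z\in\{0,1\}}\big|\E_P[1(Z=z)\{Y-Q_W(V,Z;\delta)\}g(V)]\big|.
\]
Define $d_X$ in the same way from $Q_X$ and those $g$ that depend on $X$ only. Define $d_e$ from the moments $\E_P[\{Z-e(X;\alpha)\}g(V)]$. A model \emph{passes} on a sample if its empirical discrepancy is at most $\rho$.

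Let $\mathcal U_K$ be the set of $K$-regular laws satisfying Assumption~\ref{as:basic} at which the propensity score model is correct or both outcome models are correct. These are the regular laws at which double robustness makes both $\hat\tau_X$ and $\hat\tau_W$ consistent.

\begin{lemma}\label{lem:exp}
Suppose that Assumptions~\ref{as:basic}--\ref{as:dr} hold, $P$ is $K$-regular and $n\ge n_0$. Consider a sample of size $N\in[n/4,n]$.
\begin{itemize}
\item[(i)] With probability at least $1-Cn^{-4}$, every $\hat\Gamma(c)$ and the three empirical discrepancies are within $\rho/4$ of their population values.
\item[(ii)] Let $P\in\mathcal U_K$, and fix a candidate $c$, which may be a function only if the propensity score model is correct. With probability at least $1-Cn^{-4}$, $|\Pn_NU_c|\le CB\varepsilon$ and $|\hat C_c-\Pn_NU_c|\le CB\varepsilon^2$.
\end{itemize}
\end{lemma}

Form three disjoint folds $I_v$ of size $N=\lfloor n/3\rfloor$, indexed modulo $3$. Choose a candidate $c_v$ from fold $I_{v-1}$ as follows.
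\begin{enumerate}
\item If $Q_W$ passes, allow the candidates $t$. If $Q_W$ fails and the propensity score model passes, allow all candidates. If both fail, allow none.
\item If some allowed candidate has $\hat\Gamma(c)>\rho$, let $c_v$ maximize $\hat\Gamma$ over the allowed candidates. Otherwise let $c_v=0$.
\end{enumerate}
Let $\hat C^{(v)}$ be the correction for $c_v$ computed on fold $I_v$. With $\hat\tau_X$ computed on the full sample, define
\begin{equation}\label{eq:final}
\hat\tau=\hat\tau_X-\frac Nn\sum_{v=1}^3\hat C^{(v)}-n^{-3/2}(\log n)^{\hat\tau_X}.
\end{equation}
There is one exception: if the propensity score model and $Q_X$ both fail on the full sample, we set $\hat\tau=\hat\tau_W$. The construction does not use $K$. The last term of \eqref{eq:final} is $o(1/n)$, and its only role is to pay for the rare samples on which the concentration bounds fail.

\begin{theorem}\label{thm:asym}
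Suppose that Assumptions~\ref{as:basic}--\ref{as:dr} hold and $P$ is $K$-regular. Let the sets $\mathcal G_n$ increase, with $\rho\to0$. Suppose that their union is dense in $L_2(P_V)$ and contains a dense subset of $L_2(P_X)$.
\begin{itemize}
\item[(i)] If the propensity score model is correct, then $\sqrt n(\hat\tau-\tau)\stackrel d\to N(0,\Sigma_\eff)$ and $n\E(\hat\tau-\tau)^2\to\Sigma_\eff$.
\item[(ii)] If both outcome models are correct, the same holds with $\Sigma_\eff$ replaced by
\[
\min_{0\le t\le1}\E\{(1-t)\varphi_X+t\varphi_W\}^2\le\min(\Lambda_X,\Lambda_W).
\]
\item[(iii)] If $Q_X$ is the only correct model, then $\hat\tau=\hat\tau_X+o_p(n^{-1/2})$. If $Q_W$ is the only correct model, then $\hat\tau=\hat\tau_W+o_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

Simple functions over a countable algebra provide sets $\mathcal G_n$ that meet the density condition for every $P$. Thus $\hat\tau$ is root-$n$ consistent if any one of the three models is correct. Its asymptotic variance is at most that of each of $\hat\tau_X$ and $\hat\tau_W$ wherever double robustness protects that estimator.

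\subsection{Comparative analysis when the propensity score or the outcome models are correct}

Let $\Gamma_n(P)$ be the maximum of $\Gamma(c)$ over all candidates if $d_W(P)>2\rho$, and over the candidates $t$ otherwise. The choice $t=1$ shows that $\Gamma_n(P)\ge\Lambda_X-\Lambda_W$. We can now state the counterpart of \eqref{eq:source} for exact risks.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:basic}--\ref{as:dr}, there is an $n_0$, depending only on $K$ and $\eta$, such that for every $n\ge n_0$, every choice of $\mathcal G_n$ and every $P\in\mathcal U_K$,
\begin{equation}\label{eq:main}
n\,\E_P(\hat\tau-\tau)^2<n\,\E_P(\hat\tau_X-\tau)^2-\max\{\Gamma_n(P)-2\rho,\,0\}.
\end{equation}
In particular, $\hat\tau$ has strictly smaller mean squared error than $\hat\tau_X$ throughout $\mathcal U_K$.
\end{theorem}

The estimation cost $2\rho$ appears inside the positive part. It can cancel the gain, but it cannot turn the gain into a loss. Theorems~\ref{thm:asym} and~\ref{thm:main} therefore go beyond \eqref{eq:source} in four ways. The ordering concerns exact risks and is uniform over laws. It covers an incorrect propensity score model. It needs no nesting of the outcome models. Under a correct propensity score, the limiting gain is $\Sigma_X^\eps-\Sigma_\eff$ in place of $\Sigma_X^\eps-\Sigma_W^\eps$. Theorem~\ref{thm:main} does not conflict with Theorem~\ref{thm:converse}, because $\hat\tau$ is not required to be unbiased.

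\begin{example}
Suppose that $W$ has $p$ components, with $p$ much larger than $n$. Take $Q_W=Q_X$ and $\hat\tau_W=\hat\tau_X$, so that $K$ refers only to the analysis based on $X$. Let $\mathcal G_n$ consist of the linear combinations of an intercept and at most $k$ components of $W$, with coefficients in $[-B,B]\cap n^{-1}\mathbb Z$, truncated to $[-B,B]$. Then $\rho\to0$ whenever $k\log(np)\log n=o(n)$. The strict ordering holds for all $p$ and $k$ with the same $n_0$, whether or not $\rho$ is small.
\end{example}

\section{Discussion}\label{sec:disc}

The asymptotic rule that predictive covariates do no harm has an exact counterpart. For mean squared error it holds with no remainder, uniformly over the regular laws at which both competing DR estimators are protected. For unbiased estimators a remainder is unavoidable, and $I(P)$ is its best possible exponent for an estimator that is to gain at $P$.

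The results have limits. Uniformity is obtained from bounded outcomes, bounded estimating functions and the constant $K$, which a pointwise comparison of limits does not need. The logarithmic tuning was chosen to keep the proofs short, and the resulting $n_0$ is very large. We have not studied the estimators numerically and make no claim about their gains at moderate sample sizes. When only one outcome model is correct, we prove only the pointwise statement in Theorem~\ref{thm:asym}(iii).

Several questions remain. We have not treated the boundary $I(P)=\theta$. Theorem~\ref{thm:converse} applies when $\theta$ and $I(P)$ tend to zero together, but we have no estimator that matches its constant in that regime. It would also be useful to allow the missingness of $W$ to depend on the treatment or the outcome, in which case the recorded covariates can violate Assumption~\ref{as:basic}.

\begin{thebibliography}{99}\small
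\bibitem[Aronow and Middleton(2013)]{am2013} Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{Journal of Causal Inference}, 1.
\bibitem[Boucheron et~al.(2013)]{blm2013} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cao et~al.(2009)]{cao2009} Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika}, 96.
\bibitem[Chernozhukov et~al.(2018)]{dml2018} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.
\bibitem[Cohen and Fogarty(2024)]{cf2024} Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca--Blinder estimators. \emph{Biometrika}, 111.
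\bibitem[Even-Dar et~al.(2008)]{evendar2008} Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72.
\bibitem[Freedman(2008)]{freedman2008} Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics}, 40.
\bibitem[Ghosh and Sinha(1981)]{gs1981} Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Annals of Statistics}, 9.
\bibitem[Hahn(1998)]{hahn1998} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66.
\bibitem[Hahn(2004)]{hahn2004} Hahn, J. (2004). Functional restriction and efficiency in causal inference. \emph{Review of Economics and Statistics}, 86.
\bibitem[Honda and Takemura(2010)]{ht2010} Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{Conference on Learning Theory}.
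\bibitem[Irish et~al.(2026)]{irish2026} Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.
\bibitem[Kapralov and Panigrahy(2011)]{kp2011} Kapralov, M. and Panigrahy, R. (2011). Prediction strategies without loss. \emph{Advances in Neural Information Processing Systems}, 24.
\bibitem[Larsson et~al.(2025)]{lrr2025} Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 53.
\bibitem[Lin(2013)]{lin2013} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7.
\bibitem[Lunceford and Davidian(2004)]{ld2004} Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Statistics in Medicine}, 23.
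\bibitem[Luo et~al.(2024)]{luo2024} Luo, S., Shi, M., Li, W., Wang, X. and Geng, Z. (2024). Efficiency-improved doubly robust estimation with non-confounding predictive covariates. arXiv:2402.14438.
\bibitem[Lyu and Liu(2023)]{lyu2023} Lyu, L. and Liu, M. (2023). Improve efficiency of doubly robust estimator when propensity score is misspecified. arXiv:2301.02162.
\bibitem[Mani et~al.(2025)]{mani2025} Mani, P., Xu, P., Lipton, Z. C. and Oberst, M. (2025). No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv preprint.
\bibitem[Mou et~al.(2022)]{mou2022} Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv preprint.
\bibitem[Robins et~al.(1994)]{rrz1994} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89.
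\bibitem[Rotnitzky et~al.(2012)]{rlsr2012} Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. \emph{Biometrika}, 99.
\bibitem[Rotnitzky and Smucler(2020)]{rs2020} Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21.
\bibitem[Rubin and van der Laan(2008)]{rvdl2008} Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. \emph{International Journal of Biostatistics}, 4.
\bibitem[Tan(2006)]{tan2006} Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association}, 101.
\bibitem[Thomas et~al.(2015)]{thomas2015} Thomas, P. S., Theocharous, G. and Ghavamzadeh, M. (2015). High confidence policy improvement. \emph{International Conference on Machine Learning}.
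\bibitem[Van Parys et~al.(2021)]{vanparys2021} Van Parys, B. P. G., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: distributionally robust optimization is optimal. \emph{Management Science}, 67.
\bibitem[Wu and Gagnon-Bartsch(2018)]{wu2018} Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review}, 42.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Material}

Inequalities that require $n$ to be large hold for $n\ge n_0$, with $n_0$ independent of $P$.

\section{The proof of Lemma~\ref{lem:dual}}

\begin{proof}
Let $F=(\xi,H)^\T$. By \eqref{eq:xi}, a law with $0\le Y\le1$ belongs to $\mathcal N$ if and only if $\E(F\mid V)=0$. For fixed $v$, the vector $F$ is affine in $y$, so it lies in the convex hull $\mathcal C_v$ of its four values at $(z,y)\in\{0,1\}^2$. This hull is bounded by $C$. It contains $[-\eta,\eta]\times[-1,1]$, because $|H|\ge1$ and $\eta\le m\le1-\eta$. Hence
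\[
\mathcal D_v=\{a\in\mathbb R^2:1+a^\T x\ge0\text{ for all }x\in\mathcal C_v\}
\]
is a compact polygon, bounded by $C$, with the origin in its interior.

If $a(v)\in\mathcal D_v$ for all $v$ and $P'\in\mathcal N$, then $\E_{P'}(1+a^\T F)=1$. Jensen's inequality gives $\E_P\log(1+a^\T F)\le\mathrm{KL}(P\|P')$. Therefore
\begin{equation}\label{eq:weak}
\E_P\log(1+a^\T F)\le I(P).
\end{equation}

We next show that equality is attained. The map $a\mapsto\E_P\{\log(1+a^\T F)\mid V=v\}$ is concave and upper semicontinuous on $\mathcal D_v$. Let $a^*(v)$ be a measurable choice of maximizer and put $L^*=1+a^{*\T}F$. The maximum is nonnegative, so $L^*>0$ almost surely. For $a\in\mathcal D_v$ and $0<t\le1/2$, optimality gives
\[
\E_P\Big[t^{-1}\log\Big\{1+t\Big(\frac{1+a^\T F}{L^*}-1\Big)\Big\}\,\Big|\,V=v\Big]\le0 .
\]
The integrand is at least $t^{-1}\log(1-t)\ge-2$. Fatou's lemma as $t\to0$ yields $\E_P\{(1+a^\T F)/L^*\mid V=v\}\le1$.

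Consider the measure $P(dz,dy\mid v)/L^*$. Let $\mu$ be its total mass and $x$ its integral of $F$. We have shown that $\mu+a^\T x\le1$ for all $a\in\mathcal D_v$, and in particular $\mu\le1$. If $\mu=1$, then $x=0$. If $\mu<1$, the bipolar theorem gives $-x/(1-\mu)\in\mathcal C_v$. In both cases we can distribute the missing mass $1-\mu$ over $\{0,1\}^2$, measurably in $v$, so that $F$ has conditional mean zero. Keeping the marginal law of $V$, we obtain $P^*\in\mathcal N$ with $dP^*\ge dP/L^*$. Thus $\mathrm{KL}(P\|P^*)\le\E_P\log L^*$. Together with \eqref{eq:weak}, this gives
\begin{equation}\label{eq:star}
\E_P\log L^*=I(P),\qquad L^*\le C,\qquad dP^*\ge dP/L^*,\qquad \E_P(1/L^*)\le1.
\end{equation}

To obtain a countable family, take the simple functions with values in $\mathbb Q^2$ over a countable generating algebra. Project their values at $v$ onto $\mathcal D_v$, and multiply by $1-1/l$ for an integer $l\ge1$. For each resulting $a$, we have $1/l\le1+a^\T F\le C$. Enumerate these functions as $L_k$, inserting copies of the constant $1$ so that $L_k\ge1/k$. Under any $P$, some sequence of the simple functions converges in probability to $a^*$, and so do its projections. Bounded convergence and concavity give
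\[
\sup_k\E_P\log L_k\ge\E_P\log\{1/l+(1-1/l)L^*\}\ge(1-1/l)I(P)
\]
for every $l$. With \eqref{eq:weak}, this proves the formula for $I(P)$.

Finally, use $a=(t(m_P-m),0)^\T$ in \eqref{eq:weak}, with a small constant $t>0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, equation \eqref{eq:xi} gives $I(P)\ge(t-Ct^2)G(P)$.
\end{proof}

\section{The proof of Theorem~\ref{thm:fixed}}

\subsection{Preliminaries}

For a fixed bounded function $g$ of $V$, define the convex functional
\begin{equation}\label{eq:R}
\mathcal R(g)=\E(\psi-Hg)^2-\E\psi^2=\|g\|^2-2\E(g\xi)=\|g-(m_P-m)\|^2-G(P).
\end{equation}

\begin{lemma}\label{lem:loo}
Let $\hat g$ be a bounded function computed symmetrically from $n-1$ observations. Let $\hat g'$ be its value after one observation is replaced by an independent copy. Then $U=n^{-1}\sum_iH_i\hat g_{-i}(V_i)$ has mean zero, and
\[
n\E U^2=\E\|\hat g\|^2+\Delta,\qquad n\{\var(T_m-U)-\var(T_m)\}=\E\mathcal R(\hat g)+\Delta,
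\]
where $|\Delta|\le Cn\,\E\sup_v|\hat g(v)-\hat g'(v)|^2$.
\end{lemma}

\begin{proof}
Given $V_i$ and all the other observations, $H_i\hat g_{-i}(V_i)$ has mean zero. Hence $\E U=0$, and this term is uncorrelated with $\psi(O_j)$ for $j\ne i$. Both identities follow with
\[
\Delta=(n-1)\E\{H_1\hat g_{-1}(V_1)H_2\hat g_{-2}(V_2)\}.
\]
Form $\hat g'_{-1}$ by replacing $O_2$ with an independent copy, and $\hat g'_{-2}$ by replacing $O_1$ with another. If either factor in $\Delta$ is replaced by its primed version, or both are, the expectation vanishes on integrating over $Z_2$ or $Z_1$. Thus
\[
\Delta=(n-1)\E\{H_1(\hat g_{-1}-\hat g'_{-1})(V_1)\,H_2(\hat g_{-2}-\hat g'_{-2})(V_2)\},
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next lemma compares two tail probabilities, however small they are. The argument is a standard use of the Efron--Stein inequality \citep[Chapter 3]{blm2013}.

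\begin{lemma}\label{lem:ratio}
Let $S$ be a function of $N$ independent variables that changes by at most $b/N$ when one variable is changed. If $\pr(S>a)\le1/2$, then for all $x>0$,
\[
\pr(S>a+x)\le2^{-\lfloor x\sqrt N/(2b)\rfloor}\pr(S>a).
\]
\end{lemma}

\begin{proof}
Let $h=2b/\sqrt N$ and $f=\min\{(S-a)_+,h\}$. Let $f_i$ be $f$ with the $i$th variable resampled. The Efron--Stein inequality gives
\[
\var f\le\sum_i\E(f-f_i)_+^2\le(b^2/N)\pr(S>a).
\]
On the other hand, $\var f\ge h^2\pr(f=h)\pr(f=0)\ge(h^2/2)\pr(S>a+h)$. Hence $\pr(S>a+h)\le\pr(S>a)/2$. Iterating proves the claim.
\end{proof}

\subsection{The formal proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Unbiasedness follows from Lemma~\ref{lem:loo}. If $\theta>\log\sup_{k,o}L_k(o)$, then $\hat g=0$ and (i) is trivial. We may therefore assume that $\theta\le C$.

\emph{Step 1: the small step.} Let $c_k=\E(\lambda_k\xi)=\E L_k-1\ge-1$. Call $k\le J$ good if $c_k\ge\kappa$ and bad otherwise. Put $\Omega=\sum_{k\le J}\omega_k$, and let $\Omega_0$ be the same sum over the bad indices. For a bad index, Markov's inequality applied to the product of the $n-1$ values of $L_k$ gives
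\[
\E\omega_k\le\pr(s_k>0)\le(1+\kappa)^{n-1}e^{-(n-1)(\theta+2\kappa)}.
\]
Consequently
\begin{equation}\label{eq:bad}
\E\Omega_0\le Je^{-(n-1)(\theta+\kappa)}.
\end{equation}
Since $\Omega\le J$ and $J\kappa^2\to0$, equation \eqref{eq:R} gives
\begin{equation}\label{eq:small}
\mathcal R(\hat g^{(1)})\le C\kappa^6J\Omega-2\kappa^3\sum_k\omega_kc_k\le-\kappa^4\Omega+C\Omega_0 .
\end{equation}

\emph{Step 2: the full step.} By Hoeffding's inequality, with probability at least $1-1/n$, all $2J$ averages $\Pn_{n-1}(\psi-Hg)^2$ used in $\hat g^{(2)}$ are within $n^{-1/3}$ of their means. Their exponentially weighted mean exceeds their minimum by at most $\kappa^5\log(2J)$. By convexity, on this event,
\begin{equation}\label{eq:full}
\mathcal R(\hat g^{(2)})\le\min_{k\le J}\min\{\mathcal R(g_k),\mathcal R(\kappa^3\lambda_k)\}+\kappa^5\log(2J)+2n^{-1/3}.
\end{equation}
The last two terms are $o(\kappa^4)$.

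\emph{Step 3: stability.} Primes denote values after one observation is replaced. Each $s_k$, and therefore $s$, changes by at most $C(\log n)/n$. Hence $\omega$ and each $\omega_k^{1/2}$ change by at most $C(\log n)^2/n$, and
\[
(\omega_k-\omega_k')^2\le Cn^{-2}(\log n)^4(\omega_k+\omega_k').
\]
The logarithms of the weights in $\hat g^{(2)}$ change by at most $C(\log n)^5/n$, and so does $\hat g^{(2)}$ in the supremum norm. If $\omega=\omega'=0$, only $\hat g^{(1)}$ matters. Otherwise $\Omega+\Omega'\ge1$. In both cases $\sup_v|\hat g-\hat g'|^2\le Cn^{-2}(\log n)^{10}(\Omega+\Omega')$. Lemma~\ref{lem:loo} gives
\begin{equation}\label{eq:Delta}
|\Delta|\le Cn^{-1}(\log n)^{10}\,\E\Omega .
\end{equation}

\emph{Step 4: proof of (i).} We show that $\E\mathcal R(\hat g)+\Delta\le C\E\Omega_0$.

Suppose first that $\pr(s>\kappa)\le1/2$. The event $s>\kappa$ implies $\Omega\ge1$. Lemma~\ref{lem:ratio}, with $b=C\log n$ and $a=x=\kappa$, gives
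\[
\pr(\omega>0)=\pr(s>2\kappa)\le n^{-1}\pr(s>\kappa)\le n^{-1}\E\Omega .
\]
We have $\mathcal R(\hat g)\le\mathcal R(\hat g^{(1)})+C1(\omega>0)$. By \eqref{eq:small} and \eqref{eq:Delta},
\[
\E\mathcal R(\hat g)+\Delta\le-\{\kappa^4-Cn^{-1}(\log n)^{10}\}\E\Omega+C\E\Omega_0\le C\E\Omega_0 .
\]

Suppose next that $\pr(s>\kappa)>1/2$. Then $\E\min(\Omega,1)>1/2$, so by \eqref{eq:bad} some index $k$ is good. For this index, $\mathcal R(\kappa^3\lambda_k)\le C\kappa^6-2\kappa^4$. On the event of Step 2 we therefore have $\mathcal R(\hat g^{(2)})\le-\kappa^4$. Convexity and \eqref{eq:small} then give $\mathcal R(\hat g)\le-\kappa^4\min(\Omega,1)+C\Omega_0$ on that event. Hence
\[
\E\mathcal R(\hat g)+\Delta\le-\kappa^4/2+Cn^{-1}(\log n)^{11}+C\E\Omega_0\le C\E\Omega_0 .
\]

In both cases, \eqref{eq:bad} bounds the left side of \eqref{eq:harm} by $CJe^{\theta-(n-1)\kappa}e^{-n\theta}$, which is at most $e^{-n\theta}$.

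\emph{Step 5: proof of (ii).} By Lemma~\ref{lem:dual}, some fixed $k$ has $\E\log L_k>\limsup\theta_n$. The law of large numbers gives $\pr(\omega=1)\to1$. The function $m_P-m$ takes values in $[-1,1]$, so it is an $L_2(P)$ limit of functions $g_k$. Equations \eqref{eq:R} and \eqref{eq:full} and boundedness now give $\E\|\hat g-(m_P-m)\|^2\to0$. Apply Lemma~\ref{lem:loo} to the rule $\hat g-(m_P-m)$, for which \eqref{eq:Delta} also holds. It follows that $n\E(\hat\tau_\theta-\tau-\Pn_n\varphi_\eff)^2\to0$, and both claims follow.
\end{proof}

\section{The proof of Theorem~\ref{thm:converse}}

\begin{proof}
Let $U=\tilde\tau-T_m$, which has mean zero throughout $\mathcal P_e$. Take $P^*$ and $L^*$ from \eqref{eq:star}, and let $\tau^*$ be the ATE under $P^*$. Since $\E_{P^*}\{H(\psi-\tau^*)\mid V\}=0$, the law $\{1+t(\psi-\tau^*)\}dP^*$ belongs to $\mathcal P_e$ for small $|t|$. The mean of $U$ under this law is a polynomial in $t$ that vanishes near zero. Its linear coefficient is $n\,\mathrm{cov}_{P^*}(U,T_m)$, which is therefore zero. Hence
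\begin{equation}\label{eq:U}
n\E_{P^*}U^2=n\{\var_{P^*}(\tilde\tau)-\var_{P^*}(T_m)\}\le e^{-n\theta}.
\end{equation}
If the right side is replaced by zero, then $U=0$ almost surely under $P^*$, and so under $P$, because $P\ll P^*$. This proves the last assertion.

For $x\le C$ we have $x^2\le C'(x+e^{-x}-1)$. Taking $x=\log L^*$ and using \eqref{eq:star} gives $\E_P(\log L^*)^2\le C'I$. By Chebyshev's inequality, the event $\sum_i\log L^*(O_i)>n(\theta+I)/2$ has probability at most $4C'I/\{n(\theta-I)^2\}$ under $P$. On its complement, $dP^{\otimes n}\le e^{n(\theta+I)/2}dP^{*\otimes n}$. Finally, \eqref{eq:U} gives $\pr_{P^*}(\sqrt n|U|>u)\le e^{-n\theta}/u^2$. Combining these three bounds proves the inequality.
\end{proof}

\section{The proof of Lemma~\ref{lem:exp}}

\begin{proof}
The set $\Theta$ has a $1/n$-net with at most $(Cn)^K$ points. By Hoeffding's inequality on this net and Assumption~\ref{as:smooth}, with probability at least $1-n^{-4}$,
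\[
\sup_{\vartheta\in\Theta}\{|\Pn_NM-\E M|+|\Pn_N\dot M-\E\dot M|\}\le C\varepsilon .
\]
We work on this event. Since $|\Pn_NM(\hat\vartheta)|\le|\Pn_NM(\vartheta_P)|\le C\varepsilon$, regularity gives $|\hat\vartheta-\vartheta_P|\le C\varepsilon$. Regularity also implies that the singular values of $\E\dot M(\vartheta_P)$ are at least $1/K$. Thus $\hat\vartheta$ is an interior minimizer at which the empirical Jacobian is invertible, and so $\Pn_NM(\hat\vartheta)=0$. Put
\[
A_N=|\Pn_NM(\vartheta_P)|+|\Pn_N\dot M(\vartheta_P)-\E\dot M(\vartheta_P)| .
\]
Taylor expansion of $\Pn_NM(\hat\vartheta)=0$ about $\vartheta_P$ gives
\begin{equation}\label{eq:Z}
A_N\le C\varepsilon,\qquad|\hat\vartheta-\vartheta_P|\le CA_N,\qquad|\hat\vartheta-\vartheta_P-\Pn_N\varphi|\le CA_N^2 .
\end{equation}
Moreover, $|\varphi|\le C$, and the plug-in estimate of $\varphi$ is within $C\varepsilon$ of it in the supremum norm.

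(i) Let $\varepsilon'=\{(\log|\mathcal G_n|+\log n)/n\}^{1/2}$. Apply Hoeffding's inequality with a union bound over the candidates and the net. With probability at least $1-Cn^{-4}$, the following hold simultaneously. The averages $\Pn_N\{g\,\dot e(X;\alpha_P)\}$ and all the moments in the three discrepancies are within $CB\varepsilon'$ of their means. The averages $\Pn_N\{\varphi_X^2-(\varphi_X-U_c)^2\}$ are within $CB^2\varepsilon'$ of $\Gamma(c)$.

The plug-in estimate of $U_c$ is then within $CB\varepsilon'$ of $U_c$ in the supremum norm, and both are bounded by $CB$. All errors in (i) are therefore at most
\[
CB^2\varepsilon'\le C\rho(\log n)^{-1/4}\le\rho/4 .
\]

(ii) Under the stated conditions $\E U_c=0$ and $|U_c|\le CB$, so the first bound follows from Hoeffding's inequality. For $c=t$, the second follows from \eqref{eq:Z} and Assumption~\ref{as:dr}(i). For $c=g$,
\[
\hat C_g=\Pn_N\{(Z-e)g\}-\Pn_N\{g\,\dot e(X;\alpha_P)\}^\T(\hat\alpha-\alpha_P)+O(B\varepsilon^2).
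\]
For this single $g$, the average $\Pn_N(g\dot e)$ is within $CB\varepsilon$ of its mean with probability at least $1-n^{-4}$. Substituting \eqref{eq:Z} completes the proof.
\end{proof}

\section{The proofs of Theorems~\ref{thm:asym} and~\ref{thm:main}}

\subsection{Preliminaries}

Fix $P\in\mathcal U_K$, and write $T=\hat\tau_X-n^{-3/2}(\log n)^{\hat\tau_X}$. Call a fold accurate if the event in Lemma~\ref{lem:exp}(i) holds on it.

For the analysis, we reset $c_v$ to zero when $I_{v-1}$ is not accurate, and we omit the exception that follows \eqref{eq:final}. The resulting quantity is
\[
\bar\tau=T-\hat C,\qquad \hat C=(N/n)\sum_v\hat C^{(v)}.
\]
A correct model has discrepancy zero, so the exception has probability at most $Cn^{-4}$. Thus $\pr(\bar\tau\ne\hat\tau)\le Cn^{-4}$. Both quantities are bounded by $CB$, and hence
\begin{equation}\label{eq:mod}
n\,|\E(\hat\tau-\tau)^2-\E(\bar\tau-\tau)^2|\le CB^2n^{-3}.
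\end{equation}

The reset candidate $c_v$ still depends only on $I_{v-1}$. If the propensity score model is incorrect, then $Q_W$ is correct and passes on every accurate fold, so $c_v$ is never a function. Therefore $U_{c_v}$ always has mean zero given $I_{v-1}$, and Lemma~\ref{lem:exp}(ii) applies to $c_v$ on $I_v$ conditionally on $I_{v-1}$.

On an accurate fold, every candidate in the definition of $\Gamma_n=\Gamma_n(P)$ is allowed. Indeed, $Q_W$ or the propensity score model passes. If $d_W(P)>2\rho$, then $Q_W$ fails, and the propensity score model is correct and passes. If $c_v=0$, it follows that $\Gamma_n\le5\rho/4$. If $c_v\ne0$, then $\Gamma(c_v)\ge\max(3\rho/4,\Gamma_n-\rho/2)$. In every case,
\begin{equation}\label{eq:cert}
\Gamma(c_v)-\tfrac14\rho\,1(c_v\ne0)\ge(\Gamma_n-\tfrac54\rho)_+\,1(I_{v-1}\text{ is accurate}).
\end{equation}

Define
\[
S_v=\sum_{i\in I_v}U_{c_v}(O_i),\qquad U=n^{-1}\sum_vS_v,\qquad \chi=(N/n)\sum_v1(c_v\ne0)\le1 .
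\]
The sum $S_v$ has mean zero given the observations outside $I_v$. The sum $S_{v-1}$ depends only on $I_{v-1}$ and $I_{v-2}$, both of which lie outside $I_v$. With three folds, this shows that the $S_v$ are pairwise uncorrelated. Also, $S_v$ is uncorrelated with $\varphi_X(O_i)$ for $i\notin I_v$. We obtain the exact identity
\begin{equation}\label{eq:identity}
n\,\E(U^2-2U\,\Pn_n\varphi_X)=-(N/n)\sum_v\E\,\Gamma(c_v).
\end{equation}
Finally, by Lemma~\ref{lem:exp}(ii) and \eqref{eq:Z}, with probability at least $1-Cn^{-4}$,
\begin{equation}\label{eq:rem}
|U|\le CB\varepsilon\chi,\quad|\hat C-U|\le CB\varepsilon^2\chi,\quad|\Pn_n\varphi_X|\le C\varepsilon,\quad|T-\tau-\Pn_n\varphi_X|\le C\varepsilon^2 .
\end{equation}
The factor $\chi$ is essential: a correction contributes a remainder only when it has been selected.

\subsection{The formal proof of Theorem~\ref{thm:asym}}

\begin{proof}
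We first note that the discrepancy of an incorrect model is eventually bounded away from zero. The parameter values at which all its moments vanish form decreasing compact sets. By the density condition, their intersection is empty, so one of them is empty. The discrepancy is positive from that point on and is nondecreasing in $n$. By Lemma~\ref{lem:exp}(i), incorrect models fail and correct models pass with probability tending to one. This proves (iii).

In case (i), put $\varphi^\circ=\varphi_\eff$. In case (ii), let $\varphi^\circ$ be the point of smallest norm on the segment from $\varphi_X$ to $\varphi_W$. Put $\Gamma^\circ=\Lambda_X-\E(\varphi^\circ)^2$. Every possible value $c$ of $c_v$ satisfies
\begin{equation}\label{eq:proj}
\E(\varphi_X-U_c-\varphi^\circ)^2\le\Gamma^\circ-\Gamma(c).
\end{equation}
In case (i), this holds with equality, because $\varphi_X-U_c-\varphi_\eff$ has the form $(Z-e)g(V)$ by Assumption~\ref{as:dr}(ii). In case (ii), $c_v$ is never a function, and \eqref{eq:proj} is the usual inequality for projection onto a convex set.

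We also have $\Gamma_n\to\Gamma^\circ$. In case (ii), this follows from continuity in $t$. In case (i) with $Q_W$ correct, take $t=1$. In case (i) with $Q_W$ incorrect, eventually $d_W(P)>2\rho$, and we can take $g\in\mathcal G_n$ converging to $g^*$ in $L_2(P)$. Then $U_g\to(Z-e)g^*=\varphi_X-\varphi_\eff$ in $L_2(P)$.

It follows from \eqref{eq:cert} and \eqref{eq:proj} that $\E\{\Gamma^\circ-\Gamma(c_v)\}\to0$. Conditioning on $I_{v-1}$ and using \eqref{eq:proj} again, we get
\[
n^{-1}\E\Big\{\sum_{i\in I_v}(\varphi_X-U_{c_v}-\varphi^\circ)(O_i)\Big\}^2\to0 .
\]
At most two observations lie outside the folds. Together with \eqref{eq:rem} and $\pr(\bar\tau\neq\hat\tau)\le Cn^{-4}$, this gives $n\E(\hat\tau-\tau-\Pn_n\varphi^\circ)^2\to0$. Parts (i) and (ii) follow.
\end{proof}

\subsection{The formal proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the correction.} On the event \eqref{eq:rem},
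\[
(\bar\tau-\tau)^2-(T-\tau)^2=\hat C^2-2\hat C(T-\tau)\le U^2-2U\,\Pn_n\varphi_X+CB^2\varepsilon^3\chi .
\]
Since $\rho\ge n^{-1/2}\log^2n$, we have $CnB^2\varepsilon^3\le C\rho(\log n)^{-1/4}\le\rho/4$. Off that event, all terms are bounded by $CB^2$. Taking expectations and using \eqref{eq:identity} and \eqref{eq:cert},
\begin{align*}
n\E(\bar\tau-\tau)^2-n\E(T-\tau)^2
&\le-\frac Nn\sum_v\E\{\Gamma(c_v)-\tfrac14\rho\,1(c_v\ne0)\}+CB^2n^{-3}\\
&\le-(1-C/n)(\Gamma_n-\tfrac54\rho)_++CB^2n^{-3}.
\end{align*}
Because $\Gamma_n\le\Lambda_X\le C$ and $n\rho\to\infty$, the first term on the right is at most $-(\Gamma_n-2\rho)_+$. With \eqref{eq:mod},
\begin{equation}\label{eq:step1}
n\E(\hat\tau-\tau)^2\le n\E(T-\tau)^2-(\Gamma_n-2\rho)_++CB^2n^{-3}.
\end{equation}

\emph{Step 2: the shift.} Let $D=\hat\tau_X-\tau$ and $a=\log\log n$. The variable $A_n$ in \eqref{eq:Z} is a sum of norms of centred averages of bounded variables, so $\E A_n^p\le Cn^{-p/2}$ for $1\le p\le4$. Since $D$ is bounded and \eqref{eq:Z} fails with probability at most $n^{-4}$,
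\[
|\E D|\le C/n,\qquad \E D^2\ge1/(2Kn),\qquad\E|D|^3\le Cn^{-3/2}.
\]
For every real $x$, $xe^{ax}\ge x+ax^2-a^2|x|^3/2$. Hence
\[
\E(De^{aD})\ge-\frac Cn+\frac a{2Kn}-\frac{Ca^2}{n^{3/2}}\ge\frac1n .
\]
Now $T-\tau=D-n^{-3/2}e^{a\tau}e^{aD}$, with $\tau\ge-1$ and $|\hat\tau_X|\le K$. Therefore
\begin{equation}\label{eq:step2}
n\E(T-\tau)^2\le n\E D^2-\frac{2n^{-3/2}}{\log n}+n^{-2}(\log n)^{2K}\le n\E D^2-\frac{n^{-3/2}}{\log n}.
\end{equation}
Since $CB^2n^{-3}<n^{-3/2}/\log n$, inequalities \eqref{eq:step1} and \eqref{eq:step2} give \eqref{eq:main}. None of the lower bounds on $n$ used above depends on $P$ or on $\mathcal G_n$.
\end{proof}

\end{document}
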